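\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf 1}
\newcommand{\wh}{\widehat}

\title{When Can Mass Imputation Replace Measurement?\\ Sharp Thresholds for Survey Data Integration\\ with an Unknown Error Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probability sample records covariates only, a nonprobability sample also records the outcome, and the outcome follows a regression model whose errors have an unknown density. We ask whether one value can be imputed for each unit of the probability sample so that the completed file is asymptotically indistinguishable, in total variation, from a file of real measurements. Complete-data procedures for distribution functions and quantiles could then be used unchanged. We find two sharp thresholds for the ratio of the sample sizes. If the errors have finite Fisher information, the threshold is the largest relative eigenvalue of the two covariate moment matrices, and positivity is not needed. One residual-based rule attains it for all such error densities, and also attains the smallest possible limiting distance below the threshold, provided the limiting ratio exceeds one. If the error density has a jump, the threshold rises to the supremum of the covariate density ratio, even when the error density is known. Thus exponential or uniform errors, which make the regression coefficients easier to estimate, make the missing outcomes harder to replace.
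\end{abstract}

\section{Introduction}

Poverty rates, income percentiles and reference ranges are usually computed by people who did not collect the data. They receive a file with one row per unit and apply standard survey software to it. Suppose that the outcome $Y$ is missing from a probability sample $\A$ of size $n_A$, but is recorded in a nonprobability sample $\B$ of size $n_B$, and that both samples contain the covariates $X$. The quantities of interest include the cumulative distribution function (CDF) and the quantiles of a finite population $\mathcal U$ of size $N$,
\[
F_N(t)=\frac1N\sum_{u\in\mathcal U}1(Y_u\le t),\qquad T_N(\alpha)=\inf\{t:F_N(t)\ge\alpha\}.
\]

Flood and Mostafa (2024) estimate them under a regression model with independent and identically distributed (i.i.d.) errors of unspecified law. In the spirit of Chambers and Dunstan (1986), they combine every fitted value in $\A$ with every residual in $\B$. They measure the accuracy of the result against a gold standard, the estimator that would be used if $Y$ had been observed in $\A$. We ask whether their model allows the gold standard itself to be manufactured. Can the residuals of $\B$ be turned into outcomes for $\A$ that have the same \emph{joint law} as real ones, and how large must $\B$ be?

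Established methods aim at less. Multiple imputation (Rubin, 1987), balanced imputation (Chauvet et al., 2011) and mass imputation (Kim et al., 2021) all need variance formulas that account for the imputation. The closest results come from the comparison of experiments. For normal errors of known variance, Hansen and Torgersen (1974) showed that one linear design can simulate another exactly when their information matrices are ordered, and Swensen (1980) computed the deficiency otherwise. Both papers also treat an unknown variance. For a known regular error density, asymptotic sufficiency (Le Cam, 1986) leads to the same Gaussian comparison. Recent work on synthetic data (Awan \& Cai, 2020) and co-sufficient sampling (Barber \& Janson, 2022) draws new observations from a parametric model, and sample amplification (Axelrod et al., 2022) enlarges a sample without changing the distribution sampled. In our problem the design changes and the error density is arbitrary. Fresh errors cannot be drawn from the model, so the errors already present in $\B$ must be moved to new covariate values, although they are never observed.

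We construct a rule that does this. It shows that not knowing the error density costs nothing, provided that the density has finite Fisher information and $\lim n_B/n_A>1$. We then show that the moment condition is the wrong one for densities with jumps. For these, $\B$ must asymptotically outnumber $\A$ in every region of the covariate space. To our knowledge, both results are new.

Section 2 sets up the problem. Section 3 gives the imputation rules and their properties, Section 4 evaluates the thresholds in an example, and Section 5 discusses limitations.

\section{Background and Preliminaries}

The superpopulation model of Flood and Mostafa is
\begin{equation}\label{model}
Y=m(X;\beta)+\nu(X)\epsilon,
\end{equation}
with $m$ and $\nu>0$ known. Dividing by $\nu$, we take $\nu\equiv1$. Except in Corollary~\ref{cor:nonlin}, the mean is then assumed to be $z'\theta$, where $z=(1,x')'$, $x\in\R^p$ is a known function of $X$, and $\theta=(\theta_0,\beta')'\in\R^q$ with $q=p+1$.

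We condition on the covariates, the design variables and the sample indicators. Given these, the errors are i.i.d.\ with density $g$. This expresses that the design of $\A$ is noninformative and that selection into $\B$ is ignorable. No moments of $g$ are assumed. In matrix form,
\[
Y_B=Z_B\theta+\epsilon\quad\text{(observed)},\qquad Y_A=Z_A\theta+\epsilon_A\quad\text{(missing)},
\]
where $Z_A$ and $Z_B$ have rank $q$. We write $\TV\in[0,1]$ for the total variation distance between two laws, or between the laws of two random vectors.

\begin{definition}[Faithful Imputation]
An imputation rule $K$ is a randomized map from $Y_B$ to a vector $Y^*\in\R^{n_A}$, which may depend on the covariates. Its error at $g$ is
\[
\delta_N(K,g)=\sup_{\theta\in\R^q}\TV(Y^*,Y_A).
\]
A sequence of rules is faithful at $g$ if $\delta_N(K,g)\to0$.
\end{definition}

The infimum of $\delta_N(K,g)$ over $K$ is Le Cam's deficiency for known $g$. Our lower bounds allow $K$ to depend on $g$, whereas the rules that attain them do not.

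\begin{definition}[Regular Density]
The density $g$ is regular if it is absolutely continuous and $J=\int\ell^2g<\infty$, where $\ell=-g'/g$ on $\{g>0\}$ and $\ell=0$ elsewhere.
\end{definition}

\begin{definition}[Jump Density]
The density $g$ is a jump density if its distributional derivative $Dg$ is the sum of an integrable function $g'$ and of nonzero point masses $\gamma_1,\dots,\gamma_L$ at distinct points $v_1,\dots,v_L$, with $1\le L<\infty$.
\end{definition}

Normal, Laplace, Student and lognormal densities are regular. Exponential, uniform, Pareto and truncated normal densities are jump densities.

Finally, for a matrix $\Lambda$ with positive eigenvalues $\lambda_1,\dots,\lambda_q$, let
\[
\Delta(\Lambda)=\TV\big(\mathrm N(0,I_q),\ \mathrm N(0,\operatorname{diag}\{\max(\lambda_l,1)\})\big).
\]
This is zero exactly when no eigenvalue exceeds one.

\section{Proposed Imputation Rules and Asymptotic Results}

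\subsection{Augmented Residual Imputation}

Let $n_B\ge n_A$. The rule has three steps.
\begin{enumerate}
\item Give each unit of $\A$ a different donor in $\B$. Let $\Pi$ be the $n_A\times n_B$ matrix that selects the donors, so that $\Pi\Pi'=I$.
\item Regress $Y_B$ on $(Z_B,\Pi'Z_A)$, that is, on each unit's own covariates \emph{and on those of its recipient}. Let $C$, with rows $c_j'$, be an $n_B\times r$ orthonormal basis of this column space. A \emph{fit} is a pair $(\wh\zeta,\wh\sigma)$ of coefficient and scale estimators, possibly using independent randomization $\omega$, such that
\[
\wh\zeta(y+Ch)=\wh\zeta(y)+h,\qquad \wh\sigma(y+Ch)=\wh\sigma(y)\ge0\qquad(h\in\R^r).
\]
Set $\wh e=Y_B-C\wh\zeta$ and $\wh\theta=(Z_B'Z_B)^{-1}Z_B'C\wh\zeta$.
\item Draw an independent $W\sim\mathrm N(0,I_{n_A})$ and impute
\begin{equation}\label{rule}
Y^*=Z_A\wh\theta+\Pi\wh e+\wh\sigma\,\Omega^{1/2}W,\qquad
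\Omega=\big\{\Pi CC'\Pi'-Z_A(Z_B'Z_B)^{-1}Z_A'\big\}_+,
\end{equation}
where $\{\cdot\}_+$ replaces negative eigenvalues by zero.
\end{enumerate}

The recipients' covariates have true coefficient zero in Step 2. Fitting them removes the donors' noise in the directions where $Z_A\wh\theta$ will contribute estimation error. Step 3 restores whatever part of that noise the estimation error has not used up.

The \emph{adaptive rule} $K_R$ draws the donors uniformly without replacement and uses the following fit, an equivariant version of the one-step estimators of Bickel (1982) and Schick (1987). Minimize $\sum_j\varrho(Y_j-c_j'\zeta)$, where $\varrho(u)=(1+u^2)^{1/2}$, and add independent $\mathrm N(0,I_r)$ noise to obtain $\widetilde\zeta$. Let $\widetilde e=Y_B-C\widetilde\zeta$. Split $\B$ into two folds by fair coin tosses. From the residuals $\widetilde e_j$ in each fold, form the kernel density estimate $\wh g$ with logistic kernel and bandwidth $b=n_B^{-1/6}$, and put $\wh\ell=-\wh g'/(\wh g+b^{1/3})$. Let $\wh\ell_j$ be the value at $\widetilde e_j$ of the estimate from the fold not containing $j$. Then
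\begin{equation}\label{fit}
\wh J=\frac1{n_B}\sum_j\wh\ell_j^{\,2},\qquad
\wh\zeta=\widetilde\zeta+\wh J^{-1}\sum_jc_j\wh\ell_j,\qquad \wh\sigma=\wh J^{-1/2}.
\end{equation}
If a fold is empty or $\wh J=0$, use $\wh\ell_j=0$ and $\wh J=1$.

\subsection{Matched Imputation}

The \emph{matched rule} $K_M$ is designed for jump densities. Choose distinct donors $j(i)$ to minimize $\sum_{i\in\A}|x_i-x_{j(i)}|$, and impute
\begin{equation}\label{match}
Y_i^*=Y_{j(i)}+(x_i-x_{j(i)})'\wh\beta .
\end{equation}
This is bias-corrected matching (Abadie \& Imbens, 2011) without replacement.

The slope is estimated from the set $\B_0$ of non-donors with $|x_j|\le R_0$, where $R_0$ is a fixed radius. Let $n_0=|\B_0|$, $b_0=n_0^{-1/4}$ and
\[
\chi(u)=\operatorname{sign}(u)(1-|u|/b_0)_+,\qquad \Psi(\vartheta)=\frac1{n_0}\sum_{j\in\B_0}\chi(Y_j-z_j'\vartheta).
\]
The kernel $\chi$ detects jumps, as in M\"uller (1992). Maximize $|\Psi(\vartheta)|$ to within $1/n_0$ over all $\vartheta$ whose slope is within $n_0^{-1/3}$ of the slope of the $\varrho$-regression on $\B_0$. The slope of this maximizer is $\wh\beta$.

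\subsection{Asymptotic Results}

Limits are taken along a sequence of populations, with $p$ and $g$ fixed.

\begin{assumption}\label{a1}
$n_A,n_B\to\infty$ and $n_A/n_B\to\rho\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{a2}
The unweighted empirical distributions of $x$ in $\A$ and $\B$ converge weakly, together with their second moments, to $P_A$ and $P_B$. The matrices $\Sigma_A=\int zz'\,dP_A$ and $\Sigma_B=\int zz'\,dP_B$ are nonsingular.
\end{assumption}

Assumption~\ref{a1} is the regime in which the estimation error from $\B$ is comparable to the sampling error in $\A$. Assumption~\ref{a2} implies $\max_j|x_j|^2=o(n_B)$ over both samples. It does not impose positivity, and $P_A$ and $P_B$ may even have disjoint supports. The two thresholds are
\[
\kappa=\lambda_{\max}(\Sigma_B^{-1}\Sigma_A),\qquad \kappa_\infty=\inf\{c:P_A\le cP_B\}.
\]
The second is the essential supremum of $dP_A/dP_B$, and is infinite if that density does not exist. Always $1\le\kappa\le\kappa_\infty$.

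Proofs are given in the Appendix. The first step is that an efficient fit is nearly normal and nearly independent of the whole residual vector. For a fixed $\Pi$, let $\I=((I-CC')\epsilon,\omega)$, which determines $\wh e$ and $\wh\sigma$, and put
\[
S(\epsilon)=\sum_jc_j\ell(\epsilon_j),\qquad
\eta=\E\,\TV\big(\text{law of }\wh\zeta(\epsilon)\text{ given }\I,\ \mathrm N(0,J^{-1}I_r)\big).
\]

\begin{lemma}\label{lem}
Let $g$ be regular.
\begin{enumerate}
\item[(a)] Every fit satisfies $2\eta\le\{J\,\E|\wh\zeta(\epsilon)|^2-r\}^{1/2}$.
\item[(b)] If $r$ is fixed, $\max_j|c_j|\to0$ and $\wh\zeta(\epsilon)=J^{-1}S(\epsilon)+o_P(1)$, then $\eta\to0$.
\end{enumerate}
\end{lemma}

Part (b) is a form of the Bernstein--von Mises theorem. Part (a) yields a bound that holds for all sample sizes and any number of covariates.

\begin{theorem}\label{thm:finite}
Let $g$ be regular. For every fixed $\Pi$ and every fit, the rule \eqref{rule} satisfies
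\[
\delta_N\le\Delta\big((Z_B'Z_B)^{-1}Z_A'Z_A\big)+\big\{J\,\E|\wh\zeta(\epsilon)|^2-r\big\}^{1/2}+\sqrt r\,\E\big|\wh\sigma\sqrt J-1\big| .
\]
\end{theorem}

The first term vanishes when $Z_B'Z_B-Z_A'Z_A$ is positive semidefinite. The second measures the excess of the risk of the fit over the Cram\'er--Rao bound. The next theorem shows that only the first term is unavoidable.

\begin{theorem}\label{thm:reg}
Under Assumptions~\ref{a1} and \ref{a2}, let $g$ be any regular density.
\begin{enumerate}
\item[(a)] Every sequence of rules, even one depending on $g$, has $\liminf\delta_N(K,g)\ge\Delta(\rho\Sigma_B^{-1}\Sigma_A)$.
\item[(b)] If $\rho<1$, then $\delta_N(K_R,g)\to\Delta(\rho\Sigma_B^{-1}\Sigma_A)$.
\end{enumerate}
In particular, for $\rho<1$, faithful imputation is possible if and only if $\lim n_B/n_A\ge\kappa$.
\end{theorem}

Theorem~\ref{thm:reg} says that $\B$ is worth $n_B/\kappa$ measurements on the probability sample, for all analyses at once. With a jump density the slopes can be estimated at rate $1/n_B$ rather than $n_B^{-1/2}$ (see Chernozhukov \& Hong, 2004), so one might expect $\B$ to be worth more. The opposite is true.

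\begin{theorem}\label{thm:jump}
Under Assumptions~\ref{a1} and \ref{a2}, let $g$ be any jump density.
\begin{enumerate}
\item[(a)] If $\lim n_B/n_A<\kappa_\infty$, every sequence of rules, even one depending on $g$, has $\liminf\delta_N(K,g)>0$.
\item[(b)] If $\lim n_B/n_A>\kappa_\infty$ and $R_0$ is so large that $\int_{|x|<R_0}zz'\,dP_B$ is nonsingular, then $\delta_N(K_M,g)\to0$.
\end{enumerate}
\end{theorem}

The reason for (a) is that a unit with covariates $z$ makes the likelihood jump across hyperplanes with normal $z$. Randomization can smooth such jumps away, but it cannot create them or change their direction. So if $\B$ misses a region to which $P_A$ gives positive mass, no finite ratio $n_B/n_A$ is enough.

The rule $K_R$ extends to the nonlinear form of \eqref{model}. Any additive intercept is absorbed into $g$, and $\dot m$ denotes the gradient in $\beta$.

\begin{corollary}\label{cor:nonlin}
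Let $g$ be regular, and let Assumptions~\ref{a1} and \ref{a2} hold with $\rho<1$ and $x=\dot m(X;\beta)$. Suppose that near $\beta$ the second derivatives of $m(X;\cdot)$ are bounded by a function of $X$ whose mean square is bounded in both samples. Suppose also that a subsample of $o(n_B)$ units, chosen without reference to the outcomes, gives $\widetilde\beta=\beta+o_P(n_B^{-1/4})$. Apply $K_R$ to the other units, with responses $Y-m(X;\widetilde\beta)$ and covariates $\dot m(X;\widetilde\beta)$, and add $m(X_i;\widetilde\beta)$ to the imputed values. Then $\limsup\TV(Y^*,Y_A)\le\Delta(\rho\Sigma_B^{-1}\Sigma_A)$.
\end{corollary}

A root-$n$ consistent estimator computed from $n_B^{2/3}$ units is accurate enough.

\subsection{Alternative Imputation Rules}

The obvious rules fail even above the thresholds. The plug-in file $Z_A\wh\theta$ lies in a $q$-dimensional subspace, so $\delta_N=1$ once $n_A>q$.

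Adding residuals drawn with replacement gives a file whose weighted CDF has the estimator of Flood and Mostafa as its conditional mean. However, with probability tending to one, fewer than $n_A-q$ distinct donors are used. The file then lies in one of finitely many proper subspaces, so $\delta_N\to1$.

Drawing least squares residuals without replacement removes the ties. But when the errors have finite variance, the slope refitted on that file has asymptotically the gold-standard variance \emph{plus} the variance of the slope from $\B$. The augmentation in Step 2 removes this double counting.

\subsection{CDF and Quantile Estimation}

If the assumptions hold for almost every realization of the covariates and samples, faithfulness also holds unconditionally, by bounded convergence. The Horvitz--Thompson CDF, its quantiles, their replicate-weight variance estimates and Woodruff intervals then have asymptotically the same joint law on the imputed file as on a measured one. Hence any complete-data interval or band for $\E\{F_N(t)\mid X_u,\,u\in\mathcal U\}$, or for its quantiles, keeps its asymptotic coverage. The realized population is covered when the sampling fraction is small.

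\begin{corollary}\label{cor:cdf}
Let the rule be faithful and $n_A/N\to0$. Let $\tau_N=\tau_N^0+O_P(N^{-1/2})$, where $\tau_N^0$ does not depend on the realized errors. If a complete-data estimator and standard error satisfy $(\wh\tau-\tau_N)/\wh s\to\mathrm N(0,1)$ in law and $1/\wh s=O_P(n_A^{1/2})$, the same holds when both are computed from $Y^*$.
\end{corollary}

The condition on $\tau_N$ holds for $F_N(t)$, whose conditional variance is at most $1/(4N)$. It holds for $T_N(\alpha)$ if the conditional mean of $F_N$ has slope bounded away from zero near its $\alpha$-quantile. The analyst needs no access to $\B$.

\section{Worked Example}

In the first simulation model of Flood and Mostafa, the mean is linear in four normal covariates, which we take to be independent. Sample $\A$ is a simple random sample. Under their ignorable mechanism, a share $s=0.85$ of $\B$ is drawn from above the median of one covariate.

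After standardization, $\Sigma_A=I_5$. Under $P_B$ the selecting covariate has second moment one and mean $\mu=(2s-1)\sqrt{2/\pi}$. For $s\ge1/2$ this gives $\kappa=1/(1-\mu)$ and $\kappa_\infty=1/\{2(1-s)\}$, which are shown in Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Threshold for $n_B/n_A$, computed from the formulas above.}\label{tab}
\begin{tabular}{lccccc}\toprule
Share $s$ above the median&0.50&0.85&0.95&0.99&1\\\midrule
Regular errors ($\kappa$)&1&2.27&3.55&4.59&4.95\\
Errors with a jump ($\kappa_\infty$)&1&3.33&10&50&$\infty$\\\bottomrule
\end{tabular}
\end{table}

In their setting $n_B=n_A$, Theorem~\ref{thm:reg}(a) gives a limiting lower bound of about $0.195$. Their settings $n_B=10n_A$ and $20n_A$, with $n_A=1{,}000$, are well above the threshold. Their errors are normal, so for least squares the last two terms of Theorem~\ref{thm:finite} sum to at most $\{2r/(n_B-r)\}^{1/2}$, with $r\le10$. Whenever the realized moment matrices are ordered, this gives $\delta_N\le0.045$ and $\delta_N\le0.032$, respectively.

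\section{Discussion}

Under a regression model with i.i.d.\ errors, a large enough nonprobability sample can stand in for measurement on the probability sample. How large it must be depends on the second moments of the covariates if the error density is regular, and on their whole distribution if it jumps. In neither case does knowing the density lower the threshold.

The results require a correct model and ignorable selection. Without overlap they rely on extrapolation that the data cannot check. A faithful file reproduces the variance of the gold standard, so a dedicated estimator may be more precise for a particular target. We have not run simulations, and we give no convergence rate for the adaptive fit. Densities outside our two classes, the boundary case in Theorem~\ref{thm:jump}, and inference on $F_N$ with a non-negligible sampling fraction remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
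Abadie, A., \& Imbens, G. W. (2011). Bias-corrected matching estimators for average treatment effects. \emph{J. Bus. Econom. Statist.}, 29, 1--11.

Awan, J., \& Cai, Z. (2020). One step to efficient synthetic data. arXiv:2006.02397.

Axelrod, B., Garg, S., Han, Y., Sharan, V., \& Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

Barber, R. F., \& Janson, L. (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.}, 50, 2514--2544.

Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.}, 10, 647--671.

Chambers, R. L., \& Dunstan, R. (1986). Estimating distribution functions from survey data. \emph{Biometrika}, 73, 597--604.

Chauvet, G., Deville, J.-C., \& Haziza, D. (2011). On balanced random imputation in surveys. \emph{Biometrika}, 98, 459--471.

Chernozhukov, V., \& Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. \emph{Econometrica}, 72, 1445--1480.

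Flood, J. R. A., \& Mostafa, S. A. (2024). Survey data integration for distribution function and quantile estimation. arXiv:2409.14284.

Gross, L. (1975). Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1061--1083.

H\'ajek, J., \& \v Sid\'ak, Z. (1967). \emph{Theory of Rank Tests}. Academic Press.

Hansen, O. H., \& Torgersen, E. N. (1974). Comparison of linear normal experiments. \emph{Ann. Statist.}, 2, 367--373.

Kim, J. K., Park, S., Chen, Y., \& Wu, C. (2021). Combining non-probability and probability survey samples through mass imputation. \emph{J. Roy. Statist. Soc. A}, 184, 941--963.

Le Cam, L. (1986). \emph{Asymptotic Methods in Statistical Decision Theory}. Springer.

M\"uller, H.-G. (1992). Change-points in nonparametric regression analysis. \emph{Ann. Statist.}, 20, 737--761.

Pollard, D. (1990). \emph{Empirical Processes: Theory and Applications}. IMS.

Rubin, D. B. (1987). \emph{Multiple Imputation for Nonresponse in Surveys}. Wiley.

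Schick, A. (1987). A note on the construction of asymptotically linear estimators. \emph{J. Statist. Plann. Inference}, 16, 89--105.

Swensen, A. R. (1980). Deficiencies between linear normal experiments. \emph{Ann. Statist.}, 8, 1142--1155.

van der Vaart, A. W., \& Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\par}

\appendix
\section*{Appendix: Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

We use the classical local asymptotic normality of regression shifts (H\'ajek \& \v Sid\'ak, 1967, Chapter VI; Le Cam, 1986). If $g$ is regular, $r$ is fixed, $C'C=I_r$ and $\max_j|c_j|\to0$, then $S(\epsilon)\to\mathrm N(0,JI_r)$ in law and, for each fixed $h$,
\begin{equation}\label{lan}
L_h(\epsilon):=\prod_j\frac{g(\epsilon_j-c_j'h)}{g(\epsilon_j)}=\exp\Big\{h'S(\epsilon)-\tfrac12J|h|^2+o_P(1)\Big\}.
\end{equation}
In particular, the laws of $\epsilon$ and $\epsilon+Ch$ are mutually contiguous.

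\begin{proof}[Proof of Lemma~\ref{lem}]
Write $\wh\zeta=\wh\zeta(\epsilon)$ and $S=S(\epsilon)$, and let $\phi$ be the $\mathrm N(0,J^{-1}I_r)$ density.

(a) Assume $\E|\wh\zeta|^2<\infty$. By equivariance, $\wh\zeta-C'\epsilon$ is a function of $\I$. So given $\I$, $\wh\zeta$ has density $f(\zeta)\propto\prod_jg(\wh e_j+c_j'\zeta)$. The function $\prod_j\sqrt{g(y_j)}$ lies in the Sobolev space $H^1$, and hence so does its restriction to almost every translate of the column space of $C$. Thus $\sqrt f\in H^1$ almost surely, and $\nabla\log f(\wh\zeta)=-S$.

Integration by parts gives $\E(\wh\zeta'S\mid\I)=r$, and $\E|S|^2=Jr$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that
\[
\int f\log(f/\phi)\le\frac1{2J}\int|\nabla\log(f/\phi)|^2f .
\]
Therefore
\[
\E\int f\log(f/\phi)\le\frac{\E|J\wh\zeta-S|^2}{2J}=\frac12\big(J\,\E|\wh\zeta|^2-r\big).
\]
The inequalities of Pinsker and Jensen complete the proof.

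(b) Let $u(\I,\zeta)$ be measurable with values in $[0,1]$. Replacing $\epsilon$ by $\epsilon+Ch$ leaves $\I$ unchanged and adds $h$ to $\wh\zeta$. Hence, for any $M$,
\[
\E\int u(\I,\zeta)\phi(\zeta)\,d\zeta=\int\E\big[u(\I,\wh\zeta+h)\phi(\wh\zeta+h)\big]dh
\ge\int_{|h|\le M}\E\big[u(\I,\wh\zeta)\phi(\wh\zeta)L_h\big]dh .
\]
By \eqref{lan} and the hypothesis, $\phi(\wh\zeta)L_h=\phi(\wh\zeta-h)e^{o_P(1)}$. So $\E\{\phi(\wh\zeta-h)-\phi(\wh\zeta)L_h\}_+$, which is at most $\phi(0)$, tends to zero for each $h$. By bounded convergence, uniformly in $u$,
\[
\E\,u(\I,\wh\zeta)-\E\int u(\I,\zeta)\phi(\zeta)\,d\zeta\le\E\int_{|h|>M}\phi(\wh\zeta-h)\,dh+o(1).
\]
The supremum of the left side over $u$ is $\eta$. Since $\wh\zeta$ is tight, letting $M\to\infty$ gives $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\Lambda_N=(Z_B'Z_B)^{-1}Z_A'Z_A$. By Lemma~\ref{lem}(a), it suffices to prove
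\begin{equation}\label{master}
\delta_N\le\Delta(\Lambda_N)+2\eta+\E\min\big\{1,\sqrt r\,|\wh\sigma\sqrt J-1|\big\}.
\end{equation}
Put $H=Z_A(Z_B'Z_B)^{-1}Z_B'C$ and $Q=\Pi CC'\Pi'$. Since $CC'Z_B=Z_B$, we have $HH'=Z_A(Z_B'Z_B)^{-1}Z_A'$, and equivariance gives
\[
Y^*-Z_A\theta=\Pi\wh e+H\wh\zeta(\epsilon)+\wh\sigma\Omega^{1/2}W,\qquad
\Pi\epsilon=\Pi\wh e+\Pi C\wh\zeta(\epsilon).
\]
Neither vector depends on $\theta$, and the second has exactly the law of $\epsilon_A$.

In both expressions, replace $\wh\zeta(\epsilon)$ by a $\mathrm N(0,J^{-1}I_r)$ vector independent of $(\I,W)$. Each replacement changes the law by at most $\eta$. Next replace $\wh\sigma$ by $J^{-1/2}$. This costs at most the last term of \eqref{master}, because $\Omega$ has rank at most $r$ and the Hellinger affinity gives
\[
\TV^2\big(\mathrm N(0,s^2I_r),\mathrm N(0,I_r)\big)\le1-\Big(\frac{2s}{1+s^2}\Big)^r\le r(1-s)^2 .
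\]
Both vectors now equal $\Pi\wh e$ plus an independent centered normal vector. The covariances are $(HH'+\Omega)/J$ and $Q/J$.

The augmentation gives $CC'\Pi'Z_A=\Pi'Z_A$, and so $QZ_A=Z_A$. Thus the symmetric matrix $Q$ is the identity on the column space of $Z_A$ and preserves its orthogonal complement. On the complement $HH'=0$, so $HH'+\Omega=Q$ there. On the column space, $HH'$ has the eigenvalues $\lambda_l$ of $\Lambda_N$, so $HH'+\Omega$ has eigenvalues $\max(\lambda_l,1)$. The distance between the two normal laws is therefore $\Delta(\Lambda_N)$, which proves \eqref{master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
(a) Pass to a subsequence along which $\delta_N$ tends to its lower limit $\delta$. Let $T(y)=J^{-1}(Z_A'Z_A)^{-1}\sum_{i\in\A}z_i\ell(y_i)$. Under $\theta=h/\sqrt{n_B}$, \eqref{lan} and Le Cam's third lemma show that $\sqrt{n_B}\{T(Y_A)-\theta\}$ converges in law to $G_A=\mathrm N(0,(\rho J\Sigma_A)^{-1})$. Hence, for every $h$ and every closed symmetric convex set $D$,
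\[
\liminf\Pr\big[\sqrt{n_B}\{T(Y^*)-\theta\}\in D\big]\ge G_A(D)-\delta .
\]
But $T(Y^*)$ is a randomized estimator based on $Y_B$. By the local asymptotic minimax theorem (van der Vaart \& Wellner, 1996, Theorem 3.11.5) with loss $1_{D^c}$, a lower bound of this form that holds for every $h$ cannot exceed $G_B(D)$, where $G_B=\mathrm N(0,(J\Sigma_B)^{-1})$. So $\delta\ge G_A(D)-G_B(D)$.

In suitable linear coordinates $v$, we have $G_A=\mathrm N(0,I_q)$ and $G_B=\mathrm N(0,\operatorname{diag}\lambda_l)$, where the $\lambda_l$ are the eigenvalues of $\rho\Sigma_B^{-1}\Sigma_A$. The set
\[
D=\Big\{v:\sum_{\lambda_l>1}(1-\lambda_l^{-1})v_l^2\le\sum_{\lambda_l>1}\log\lambda_l\Big\}
\]
gives $G_A(D)-G_B(D)=\Delta(\rho\Sigma_B^{-1}\Sigma_A)$.

(b) Write $n=n_B$. By (a) and the continuity of $\Delta$, it suffices to show that the last two terms of \eqref{master} vanish for some fit that produces the same $Y^*$ as \eqref{fit}.

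\emph{Step 1: the augmented design.} Let $U_A$ and $U_B$ be orthonormal bases of the centered covariates in the two samples. Let $U_D$ consist of $\Pi'U_A$ and the centered, normalized donor indicator. Its $q$ columns are orthonormal and orthogonal to $\one$. The rows of $U_B$ and $U_D$ tend to zero uniformly, by Assumption~\ref{a2} and $0<\rho<1$.

Two centered unit vectors, one of them uniformly permuted, have mean squared inner product $1/(n-1)$. So the Frobenius norm satisfies $\E\|U_B'U_D\|^2=pq/(n-1)$, and $\|U_B'U_D\|^2\le n^{-1/2}$ with probability tending to one. By convexity of $\TV$, it is enough to treat an arbitrary fixed sequence of $\Pi$ with this property.

The matrix $(n^{-1/2}\one,U_B,U_D)$ spans the augmented space, and its Gram matrix tends to $I_{2q}$. Hence $r=2q$ eventually and $\max_j|c_j|\to0$. The law of $Y^*$ does not depend on the choice of the basis $C$, so we take its first column to be $n^{-1/2}\one$.

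\emph{Step 2: the intercept.} Changing the first coordinate of $\wh\zeta$ adds a constant to $Z_A\wh\theta$ and subtracts the same constant from $\Pi\wh e$, leaving $Y^*$ unchanged. We may therefore replace $\wh\ell_j$ by the true score $\ell(\widetilde e_j)$ in the first coordinate of $\sum_jc_j\wh\ell_j$. Call the resulting vector $\wh S(\widetilde e)$, and write $\wh J=\wh J(\widetilde e)$. The modified fit is equivariant, since $\widetilde e$ is invariant.

\emph{Step 3: the pilot.} Translating $g$ does not affect $\delta_N$, so assume $\E\varrho'(\epsilon_1)=0$. The first three derivatives of $\varrho$ are bounded. Hence, uniformly on compact sets,
\[
\sum_j\{\varrho(\epsilon_j-c_j'h)-\varrho(\epsilon_j)\}=-h'\sum_jc_j\varrho'(\epsilon_j)+\tfrac12|h|^2\,\E\varrho''(\epsilon_1)+o_P(1).
\]
The linear coefficient is $O_P(1)$ and $\varrho''>0$, so convexity gives $\widetilde\zeta(\epsilon)=O_P(1)$. This step holds for every density $g$.

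\emph{Step 4: the score, computed from the true errors.} Suppose for now that $\epsilon$ is used in place of $\widetilde e$. Let $g_b=\E\wh g$ and $\ell_b=-g_b'/(g_b+b^{1/3})$. The logistic kernel $w$ satisfies $|w'|\le w\le1$, so $|g_b'|\le g_b/b$ and
\[
|\wh\ell-\ell_b|\le b^{-1/3}\big(|\wh g'-g_b'|+b^{-1}|\wh g-g_b|\big).
\]
For folds of size at least $n/3$, the right side has mean square $O(n^{-1}b^{-14/3})=O(n^{-2/9})$, uniformly in its argument.

Since $g_b\to g$ and $g_b'\to g'$ in $L^1$, we have $\ell_b\to\ell$ in $g$-probability. Also $g$ is bounded and $g'\in L^2$, so $\|g-g_b\|_\infty=O(b^{1/2})$. Thus $g\le g_b+b^{1/3}$ eventually, and $\int\ell_b^2g\le\int(g_b')^2/g_b\le J$, because convolution does not increase Fisher information. Convergence in probability with this bound on the norms gives $\ell_b\to\ell$ in $L^2(g)$. Hence $d^2:=\int(\wh\ell-\ell)^2g=o_P(1)$ for each fold.

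Fix a fold $F$ and a coordinate $l\ge2$, and condition on the split and on the other fold. Then $\sum_{j\in F}c_{jl}\{\wh\ell_j-\ell(\epsilon_j)\}$ has variance at most $d^2$ and absolute mean at most $d\,|\sum_{j\in F}c_{jl}|$. Since column $l$ is orthogonal to $\one$, the last sum has mean zero and variance $1/4$ over the coin tosses. The same conditioning gives $n^{-1}\sum_j\{\wh\ell_j-\ell(\epsilon_j)\}^2=o_P(1)$. Therefore
\begin{equation}\label{score}
\wh S(\epsilon)=S(\epsilon)+o_P(1),\qquad\wh J(\epsilon)=J+o_P(1).
\end{equation}

\emph{Step 5: passing to residuals.} By contiguity, \eqref{lan} and \eqref{score} remain true at $\epsilon-Ch$ for fixed $h$. Applying \eqref{lan} to the identity $L_{h+t}(\epsilon)=L_h(\epsilon)L_t(\epsilon-Ch)$ gives $S(\epsilon-Ch)=S(\epsilon)-Jh+o_P(1)$. Hence, for each $h$,
\[
R(h):=|\wh S(\epsilon-Ch)-S(\epsilon)+Jh|+|\wh J(\epsilon-Ch)-J|=o_P(1).
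\]
Because of the added normal noise, the density of $\widetilde\zeta$ given $\epsilon$ and the folds is at most one. So, for $t>0$ and any $M$,
\[
\Pr\{R(\widetilde\zeta)>t\}\le\Pr(|\widetilde\zeta|>M)+\int_{|h|\le M}\Pr\{R(h)>t\}\,dh .
\]
With Step 3 this gives $R(\widetilde\zeta)=o_P(1)$. The modified fit therefore satisfies $\wh\zeta(\epsilon)=J^{-1}S(\epsilon)+o_P(1)$ and $\wh\sigma\sqrt J=1+o_P(1)$. Lemma~\ref{lem}(b) and \eqref{master} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
Let $V$ be the total mass of $|Dg|$ and $\Gamma=\sum_l|\gamma_l|$. Then $g(y)=Dg((-\infty,y])$ almost everywhere, $g\le V$, and $\|g(\cdot-t)-g\|_1\le V|t|$.

(a) Suppose that $\delta_N\to0$ along a subsequence. We show that $\rho P_A\le P_B$, which contradicts $1/\rho<\kappa_\infty$.

\emph{Step 1: a signed weight that isolates a set of covariate values.} Let $\psi$ be a real Schwartz function on $\R^q$ whose Fourier transform $\mathcal F\psi$ is supported in the balls of radius $1/2$ around $\pm(1,0,\dots,0)$ and is nonzero at their centers. In particular $\int\psi=0$. For $z=(1,x')'$, put
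\[
k_x(y)=\int1(z'h\le y)\,\psi(h)\,dh,\qquad\varphi(x)=\|k_x\|_1 .
\]
The Fourier transform of $k_x$ is $\mathcal F\psi(t,tx)/(\mathrm it)$. It is smooth in $(t,x)$, is supported in $1/2\le|t|\le3/2$, and vanishes for $|x|>1$. Hence $\int k_x=0$, and $|k_x(y)|\le c/(1+y^2)$ uniformly in $x$. Moreover, $\varphi$ is continuous and compactly supported, with $\varphi(0)>0$.

Fix $s\in(0,1)$ and let $\tau=s/n_B$. For either sample $\mathcal S$, let $p_\theta^{\mathcal S}$ be the joint density of its outcomes and
\[
\Phi_{\mathcal S}=\Big\|\int p^{\mathcal S}_{\tau h}\,\psi(h)\,dh\Big\|_1 .
\]
A randomized map cannot increase the norm of a signed measure, so
\begin{equation}\label{contract}
\Phi_\A\le\Phi_\B+2\delta_N\|\psi\|_1 .
\end{equation}

\emph{Step 2: evaluating $\Phi_{\mathcal S}$.} Below, the constants in $O(\cdot)$ do not depend on $s$, $h$, $j$ or $N$, and $o(\cdot)$ refers to $N\to\infty$ with $s$ fixed. Let $d_j=g(\cdot-\tau z_j'h)-g$. Telescoping the product twice gives
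\[
\Big\|p^{\mathcal S}_{\tau h}-p_0^{\mathcal S}-\sum_jd_j(y_j)\prod_{i\ne j}g(y_i)\Big\|_1\le\sum_{i<j}\|d_i\|_1\|d_j\|_1=O(s^2|h|^2).
\]
Integrating against $\psi$, we obtain $\Phi_{\mathcal S}=\|\sum_jf_j(y_j)\prod_{i\ne j}g(y_i)\|_1+O(s^2)$, where
\[
f_j(y)=\int g(y-\tau z_j'h)\psi(h)\,dh=\int k_{x_j}\Big(\frac{y-v}\tau\Big)Dg(dv).
\]
Since $\int k_x=0$, the absolutely continuous part of $Dg$ contributes $\tau\int k_{x_j}(u)\{g'(y-\tau u)-g'(y)\}du$. Its $L^1$ norm is $o(\tau)$ uniformly in $j$, by continuity of translation in $L^1$.

Let $E_l=[v_l-\tau s^{-1/2},v_l+\tau s^{-1/2}]$. These intervals are disjoint for large $N$. Let $E$ be their union and
\[
\bar f_j(y)=\sum_l\gamma_l\,k_{x_j}\Big(\frac{y-v_l}\tau\Big)1(y\in E_l).
\]
The tail bound on $k_x$ gives
\[
\|f_j-\bar f_j\|_1=O(\tau s^{1/2})+o(\tau),\qquad\|\bar f_j\|_1=\tau\Gamma\varphi(x_j)+O(\tau s^{1/2}).
\]
On the set where $y_j$ is the only coordinate in $E$, only the $j$th term of $\sum_j\bar f_j(y_j)\prod_{i\ne j}g(y_i)$ is nonzero. These sets are disjoint, so
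\[
\Big(1-|\mathcal S|\int_Eg\Big)\sum_j\|\bar f_j\|_1\le\Big\|\sum_j\bar f_j(y_j)\prod_{i\ne j}g(y_i)\Big\|_1\le\sum_j\|\bar f_j\|_1 .
\]
As $|\mathcal S|\int_Eg=O(s^{1/2})$, we conclude that
\begin{equation}\label{phi}
\Phi_{\mathcal S}=\frac{s\,\Gamma}{n_B}\sum_{j\in\mathcal S}\varphi(x_j)+O(s^{3/2})+o(1).
\end{equation}

\emph{Step 3: localization.} Insert \eqref{phi} in \eqref{contract} and let $N\to\infty$ along the subsequence. Dividing by $s\Gamma$ and letting $s\to0$ gives $\rho\int\varphi\,dP_A\le\int\varphi\,dP_B$.

Replacing $x$ by $(x-x_0)/a$ only reparametrizes the model and leaves $\delta_N$ unchanged. So the same inequality holds for $\varphi((x-x_0)/a)$, for all $x_0\in\R^p$ and $a>0$. Integrate it in $x_0$ against a continuous, compactly supported function $u\ge0$, divide by $a^p\int\varphi$, and let $a\to0$. The result is $\rho\int u\,dP_A\le\int u\,dP_B$. Hence $\rho P_A\le P_B$.

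(b) \emph{Step 1: the matching.} Cover all but an arbitrarily small part of the mass of $P_A$ by finitely many disjoint small cubes with $P_B$-null boundaries. Since $\rho P_A\le P_B$, all but $o(n_A)$ of the recipients in these cubes can be given donors in their own cube. Match the others arbitrarily. If they form a fraction $f$ of $\A$, they contribute $O(n_A\sqrt f)$ to the total distance, by the Cauchy--Schwarz inequality. So the optimal matching satisfies
\begin{equation}\label{cost}
\sum_i|x_i-x_{j(i)}|=o(n_A).
\end{equation}
The donors' empirical law therefore tends to $P_A$. The counting measure of the non-donors, divided by $n_B$, tends to $P_B-\rho P_A\ge(1-\rho\kappa_\infty)P_B$. Thus $n_0$ has order $n_B$, and the smallest eigenvalue of $n_0^{-1}\sum_{\B_0}z_jz_j'$ is bounded away from zero. As the covariates in $\B_0$ are bounded, there is $c>0$ with
\begin{equation}\label{nondeg}
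n_0^{-1}\sum_{j\in\B_0}|z_j'h|\ge c|h|\qquad(h\in\R^q).
\end{equation}

\emph{Step 2: locating a jump.} The construction is equivariant, so take $\theta=0$. We have $\E\Psi(\vartheta)=n_0^{-1}\sum_j\mu(z_j'\vartheta)$, where integration by parts gives
\begin{equation}\label{mu}
\mu(t):=\E\chi(\epsilon_1-t)=\frac{b_0}2\int\Big(1-\frac{|t-v|}{b_0}\Big)_+^2Dg(dv)
=\frac{b_0}2\sum_l\gamma_l\Big(1-\frac{|t-v_l|}{b_0}\Big)_+^2+\mu_0(t).
\end{equation}
The function $\mu$ is $V$-Lipschitz. Since $g'\in L^1$, the remainder $\mu_0$ has supremum $o(b_0)$ and Lipschitz constant $o(1)$.

The function $\chi$ is a difference of two monotone functions, bounded uniformly in $b_0$. So the functions $(y,z)\mapsto\chi(y-z'\vartheta)$ form a VC-type class with constants free of $b_0$. For such classes and independent observations, the expected supremum of the centered average is at most a constant times $n_0^{-1/2}$ times the root mean square of an envelope (Pollard, 1990, Section 7). Thus $\sup|\Psi-\E\Psi|=O_P(n_0^{-1/2})=o_P(b_0)$.

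The pilot slope is $O_P(n_0^{-1/2})$, by Step 3 of the previous proof. With probability tending to one, the search region therefore contains all the points $\vartheta^l=(v_l,0')'$, and all its slopes have norm at most $2n_0^{-1/3}=o(b_0)$. Uniformly on that region, $\Psi(\vartheta)=\mu(\vartheta_0)+o_P(b_0)$.

By \eqref{mu}, the maximizer $\wh\vartheta$ is within $o_P(b_0)$ of some $\vartheta^l$, and $\Psi$ has the sign of $\gamma_l$ at both points. There are finitely many $l$, so we may treat each separately. Suppose $\gamma_l>0$, the other case being symmetric. Then $\Psi(\wh\vartheta)\ge\Psi(\vartheta^l)-1/n_0$.

\emph{Step 3: the rate.} Let $R_1=1+R_0$. By \eqref{nondeg} and \eqref{mu}, there is $c'>0$ such that, for large $N$,
\[
\E\Psi(\vartheta^l+h)-\E\Psi(\vartheta^l)\le-c'|h|\qquad(|h|\le b_0/R_1).
\]
For $|h|\le t\le b_0/R_1$, the increments $\chi(y-v_l-z'h)-\chi(y-v_l)$ have envelope
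\[
2\cdot1(|y-v_l|\le R_1t)+(R_1t/b_0)\,1(|y-v_l|\le2b_0),
\]
whose mean square is $O(t)$. They are piecewise affine in $(y,z)$, with pieces cut out by a bounded number of hyperplanes, so they form a VC-subgraph class of bounded index. The centered increments of $\Psi$ over $|h|\le t$ thus have expected supremum $O(\sqrt{t/n_0})$.

By Markov's inequality, for large $k$, the probability that some $h$ with $2^{k-1}\le n_0|h|\le2^k$ and $|h|\le b_0/R_1$ satisfies $\Psi(\vartheta^l+h)\ge\Psi(\vartheta^l)-1/n_0$ is $O(2^{-k/2})$. Summing over $k$ gives $\wh\beta-\beta=O_P(1/n_0)$, uniformly in $\theta$.

\emph{Step 4: conclusion.} By \eqref{match},
\[
Y_i^*=z_i'\theta+\epsilon_{j(i)}+(x_i-x_{j(i)})'(\wh\beta-\beta),
\]
and the donors' errors are i.i.d.\ and independent of $\wh\beta$. Hence
\[
\delta_N\le\sup_\theta\E\min\Big\{1,\ \tfrac12V|\wh\beta-\beta|\sum_i|x_i-x_{j(i)}|\Big\},
\]
which tends to zero by \eqref{cost} and Step 3.
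\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlin}]
The pilot is independent of the remaining outcomes. It therefore suffices to treat every nonrandom sequence $\widetilde\beta=\beta+o(n_B^{-1/4})$. The covariates $\dot m(X;\widetilde\beta)$ differ from $\dot m(X;\beta)$ by $o(1)$ in mean square. Neither this change nor the removal of $o(n_B)$ units affects Assumptions~\ref{a1} and \ref{a2}.

In each sample, the responses $Y-m(X;\widetilde\beta)$ follow the linear model with slope $\beta-\widetilde\beta$, shifted by a vector $d$ with $|d|^2=O(n_B|\widetilde\beta-\beta|^4)=o(1)$. Such a shift changes the joint law by at most $\frac12\E|\sum_jd_j\ell(\epsilon_j)|\le\frac12\sqrt J\,|d|$ in total variation. Now apply Theorem~\ref{thm:reg}(b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cdf}]
On the measured file, $(\tau_N-\tau_N^0)/\wh s=O_P(\sqrt{n_A/N})=o_P(1)$, so $(\wh\tau-\tau_N^0)/\wh s\to\mathrm N(0,1)$ in law. This limit and the bound on $1/\wh s$ involve only the file and the conditioning variables. By faithfulness, both hold for $Y^*$. The same estimate then allows $\tau_N^0$ to be replaced by $\tau_N$.
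\end{proof}

\end{document}
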